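# Additive Smoothing Can Erase Low-Rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k\times k$ conditional probability matrix of non-negative rank $m$ can be learned in KL-risk from about $km$ samples, by minimizing a penalized empirical risk. The algorithm proposed for this minimization is EM with add-$\frac12$ smoothing inside the factorization. We ask whether that smoothing can itself prevent learning, and find that it can. Under explicit regularity conditions on the counts, we locate a sharp threshold. If their largest non-trivial singular value is below $m/2$, then the randomly initialized algorithm converges with high probability to a unigram model. If it is above, this happens with probability zero. As a consequence, on typical members of a simple family of class-based models, the algorithm needs order $km^{3/2}$ samples, while the global minimizer of its own objective needs only $km$, up to logarithms. Tuning the rank, stopping early, and restarting do not help. The exponent $3/2$ is exact for this mechanism.

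## 1 Introduction

Estimating a large conditional probability matrix calls for both structure and smoothing. Structure lets related contexts share their data, and smoothing reserves probability for events that have not been seen. Falahatgar, Ohannessian, and Orlitsky [1] combine the two for low-rank bigram models. Their ADD-$\frac12$-SMOOTHED LOW-RANK algorithm runs EM on a factorization $Q=WH$ and adds one half to every soft count. They identify the penalized risk that this iteration descends, and bound the KL-risk of its *global minimizer* by $km/n$, up to logarithms. They deliberately leave aside the risk of the iterates.

What does the added half do, besides removing zeros? A count of pseudo-observations suggests that it does little. They total $km$, which is negligible as soon as $n\gg km$. But this count ignores that the $m$ latent classes begin nearly interchangeable and have to separate. In every row, the pseudo-counts resist separation with their combined weight $m/2$. The data favor separation one singular direction at a time, and a dependence of constant strength spread over $m$ directions has singular values of order only $n/(k\sqrt m)$. The two effects balance at $n\asymp km^{3/2}$.

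This is a local calculation, and a random start is far from the point where it applies. Our main work is to show that it nevertheless decides the outcome of the whole run. We provide:

- A sharp spectral threshold below which the randomly initialized algorithm converges to a unigram model. The result concerns a fixed count matrix and assumes no generative model.
- A sample complexity lower bound of order $km^{3/2}$ for the algorithm, on models that its global minimizer and polynomial-time spectral methods both learn from about $km$ samples.
- A matching limit on this mechanism, which also shows that a pseudo-count of $1/\sqrt m$ removes the obstruction.

Section 2 discusses earlier work. Sections 3 and 4 give the setting and the results. Section 5 rewrites the algorithm and Section 6 follows it from a random start. Section 7 derives the statistical consequences, and Section 8 concludes.

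## 2 Related Work

Without smoothing, the iteration is that of PLSA and non-negative matrix factorization [2, 3]. With smoothing, it is MAP estimation for Latent Dirichlet Allocation [4]. The influence of the hyperparameters has been studied empirically in [5], and with regard to sparsity in [6]. Awasthi and Risteski [7] prove convergence of related updates under sparsity assumptions and an informed start. Spectral methods learn low-rank distributions in $\ell_1$ from a near-optimal number of samples [8, 9].

That a solution with identical components loses stability at a spectral threshold is an old idea, central to deterministic annealing [10]. For the squared loss, Gaussian priors on the factors are known to threshold singular values [11]. Our linearization, Lemma 6, is of this kind. The closest work is that of Ghorbani, Javadi, and Montanari [12], on mean-field inference in a Gaussian topic model with a fixed number of topics. There the uninformative fixed point becomes unstable too early, before the data carry information. Here it becomes unstable too late, by a factor that grows with the rank, and until then it attracts almost all random starts.

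Failures from random starts are known for mean-field inference in block models [13] and for EM in Gaussian mixtures [14]. In [14], components are allocated badly among distant clusters, even with infinite data. The failure we study is caused by the regularizer and ends at an explicit sample size.

Analyses of randomly initialized iterations often control dependence through leave-one-out sequences [15]. We use instead one auxiliary sequence that is Lipschitz in the start. Its expectation is known exactly, by symmetry among the latent classes. For the converse we use the stable manifold argument of [16].

## 3 Problem Statement

We observe $n$ independent pairs in $[k]^2$, each equal to $(i,j)$ with probability $\pi_iP_{ij}$. The matrix $C$ holds their counts. The stochastic matrix $P$ lies in $\mathcal P_r$, meaning that it has non-negative rank at most $r$. We distinguish $r$ from the rank $m$ given to the algorithm. The risk and empirical risk of a stochastic matrix $Q$ are

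$$R(Q)=\sum_{ij}\pi_iP_{ij}\log\frac{P_{ij}}{Q_{ij}},\qquad R_n(Q)=\frac1n\sum_{ij}C_{ij}\log\frac{P_{ij}}{Q_{ij}}.$$

The algorithm keeps stochastic matrices $W$ and $H$, of sizes $k\times m$ and $m\times k$. With pseudo-count $\beta>0$, one iteration is

$$\omega_{ij\ell}=\frac{W_{i\ell}H_{\ell j}}{(WH)_{ij}},\qquad W'_{i\ell}\propto\beta+\sum_jC_{ij}\omega_{ij\ell},\qquad H'_{\ell j}\propto\beta+\sum_iC_{ij}\omega_{ij\ell},\tag{1}$$

with rows normalized. The choice in [1] is $\beta=\frac12$. We write $Q^t=W^tH^t$ for the estimate after $t$ iterations. The fixed points of (1) are the stationary points of

$$R_n(WH)+\frac\beta n\sum_{i\ell}\log\frac1{W_{i\ell}}+\frac\beta n\sum_{\ell j}\log\frac1{H_{\ell j}}.\tag{2}$$

A *random start* draws all entries of $W^0$ and $H^0$ independently and uniformly from an interval of non-negative numbers, such as $[0,1]$, and normalizes the rows.

Define the total pseudo-count of a row, the smoothed margins, and their normalizations:

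$$\lambda=m\beta,\quad D_i=\lambda+\sum_jC_{ij},\quad E_j=\lambda+\sum_iC_{ij},\quad N=n+k\lambda,\quad g_i=\frac{D_i}N,\quad h_j=\frac{E_j}N.$$

We also use $D$ and $E$ for the corresponding diagonal matrices. Unmarked norms are Euclidean or spectral.

**Definition 1** (Collapse). *The* collapsed point *is $W_{i\ell}=1/m$, $H_{\ell j}=h_j$. A run* collapses *if it converges to this point.*

The collapsed point is always a fixed point of (1). It predicts the smoothed unigram $h$ in every context. Its stability will be governed by

$$s(C)=\max\{\|Cv\|:\ \|v\|=1,\ h^\top v=0\}.$$

Let $\Delta$ be the largest of the $D_i$ and $E_j$. We call $C$ *$\kappa$-balanced* if all of them are at least $\Delta/\kappa$. With $C_{\max}$ the largest count, put

$$\tau=\frac\lambda\Delta,\qquad \Gamma=\min\Big\{m,\ k\tau^2,\ \frac{\lambda\tau}{C_{\max}}\Big\}.$$

## 4 Main Results

In our first result the counts are fixed and only the start is random.

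**Theorem 2** (Collapse Threshold). *Let $m\ge2$.*

*(a) For every $\kappa\ge1$ and $\epsilon\in(0,1)$ there is a constant $K$ with the following property. Suppose that $C$ is $\kappa$-balanced, $m\tau\ge K$, and $\Gamma\ge K\log(km)$. If*

$$s(C)\le(1-\epsilon)\,m\beta,$$

*then with probability at least $1-e^{-\Gamma/K}$ the run collapses, and $\sum_j(Q^t_{ij}-h_j)^2/h_j\le\epsilon$ for all $i$ and all $t\ge1$.*

*(b) If $s(C)>m\beta$ and the bipartite graph of non-zero counts is connected, then the run collapses with probability zero.*

For evenly spread counts and constant $\beta$, the side conditions in (a) allow $n/k$ to be as large as $\min\{m^2,m\sqrt k\}$, up to logarithms.

We apply this to class-based models, in the spirit of [17]. Let $r$ be even and divide $k$. Take an $r\times r$ matrix of signs of the form

$$S=\begin{pmatrix}S_0&-S_0\\-S_0&S_0\end{pmatrix},\qquad\text{with}\quad\sigma:=\frac{\|S\|}r\le\frac3{\sqrt r}.$$

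The norm condition holds if $S_0$ is a Hadamard matrix. It also holds for a fraction of all sign matrices $S_0$ that tends to one [18]. We always have $\sigma\ge1/\sqrt r$.

Split the words into $r$ equal classes, and let $\tilde S_{ij}$ be the entry of $S$ indexed by the classes of $i$ and $j$. The model is

$$\pi_i=\frac1k,\qquad P_{ij}=\frac1k\Big(1+\frac12\tilde S_{ij}\Big).\tag{3}$$

It has at most $r$ distinct rows, so $P\in\mathcal P_r$. Its critical sample size is

$$n_\star=\frac{2\beta kr}\sigma,\qquad\text{so that}\qquad\tfrac23\beta kr^{3/2}\le n_\star\le2\beta kr^{3/2}.$$

**Theorem 3** (Lower Bound). *Fix $\beta\in(0,1]$ and $\epsilon\in(0,1)$. Draw the data from (3), and let $k\to\infty$ with $\log^5k\le r\le k/\log^2k$.*

*(a) Let $m=r$. If $n\le(1-\epsilon)n_\star$, then with probability tending to one the run collapses and $R(Q^t)\ge1/14$ for all $t\ge1$. If $n\ge(1+\epsilon)n_\star$, then the probability of collapse tends to zero.*

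*(b) Let $n\le n_\star/1000$. Run the algorithm with every rank $m\le k$, each from polynomially many random starts. With probability tending to one, $R(Q^t)\ge9\cdot10^{-5}$ for every run and all $t\ge1$.*

The objective (2) is not at fault. The bound in [1] does not apply here, because its condition on the entries of $P$ forces $n>k^2m$. A standard argument removes that condition.

**Proposition 4** (Global Minimizer). *For $\beta\in(0,1]$, $m\le k$, any $\pi$, and any $P\in\mathcal P_m$, a global minimizer $\hat Q$ of (2) satisfies*

$$\mathbb E[R(\hat Q)]=O\Big(\frac{km}n\log^2\frac{2nk}\beta\Big).$$

Thus at $n=n_\star/2$ and $m=r$, the risk of the algorithm exceeds that of the minimizer by a factor $\Omega(\sqrt m/\log^2k)$. When $m\gg k^{2/3}$, the algorithm even needs more than the $O(k^2)$ samples that suffice without any structure.

Nor is (3) computationally hard. The polynomial-time estimator of [8] has $\ell_1$-error $O(\epsilon)$ from $kr\epsilon^{-2}\log^2(r/\epsilon)$ samples. Clipping the resulting estimate of $P$ to $[\frac1{2k},\frac3{2k}]$ and normalizing its rows gives KL-risk $O(\epsilon)$.

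Finally, a stable collapse cannot hide a substantial dependence beyond this sample size.

**Proposition 5** (Tightness). *If $P$ has rank at most $r$ and $s(C)\le m\beta$, then*

$$\sum_i\pi_i\|P_i-h\|_1\le\frac{2k\sqrt r}n\big(m\beta+\|C-\mathbb EC\|\big).$$

*If both marginal distributions have entries $O(1/k)$, then the right side tends to zero in probability when $k\to\infty$ and $n\gg\beta km\sqrt r+kr\log k$.*

For $m=r$ and constant $\beta$, this matches the exponent of Theorem 3. For $\beta=1/\sqrt m$, the obstruction ends at order $km\log k$ samples, and Proposition 4 keeps its order.

## 5 Algorithm

We rewrite (1) in coordinates centered at the collapsed point. For a $k\times m$ matrix, a single subscript $i$ or $j$ selects a row, and a subscript $\ell$ selects a column. Angle brackets denote the average over $\ell\in[m]$. Products and quotients inside them are entrywise, as is the product $\circ$.

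After any iteration, set

$$1+a_{i\ell}=\frac{\lambda+m\sum_jC_{ij}\omega_{ij\ell}}{D_i},\qquad1+b_{j\ell}=\frac{\lambda+m\sum_iC_{ij}\omega_{ij\ell}}{E_j}.$$

The state $X=(a,b)$ lies in the linear space

$$\mathcal L=\{(a,b):\ \langle a_i\rangle=\langle b_j\rangle=0\text{ and }g^\top a_\ell=h^\top b_\ell\text{ for all }i,j,\ell\}.$$

Put $\zeta_\ell=g^\top a_\ell$ and $z_\ell=1+\zeta_\ell$, and define

$$\bar a_{i\ell}=a_{i\ell}-\zeta_\ell,\qquad\bar b_{j\ell}=b_{j\ell}-\zeta_\ell,\qquad u_{i\ell}=\bar a_{i\ell}/z_\ell,\qquad v_{j\ell}=\bar b_{j\ell}/z_\ell.$$

The columns of $\bar a$ and $u$ are orthogonal to $g$, and those of $\bar b$ and $v$ to $h$. The updated factors are $W_{i\ell}=(1+a_{i\ell})/m$ and $H_{\ell j}=h_j(1+v_{j\ell})$. Therefore

$$Q_{ij}=h_jq_{ij},\qquad q_{ij}=1+e_{ij},\qquad e_{ij}=\langle\bar a_iv_j\rangle=\langle u_i\bar b_j\rangle.$$

Substituting into (1), the next state is $\Phi(X)=(a',b')$, where

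$$\begin{aligned}a'&=(I-\lambda D^{-1})a+D^{-1}(F+a\circ F),&F_{i\ell}&=\sum_jC_{ij}\Big(\frac{1+v_{j\ell}}{q_{ij}}-1\Big),\\ b'&=(I-\lambda E^{-1})b+E^{-1}(G+b\circ G),&G_{j\ell}&=\sum_iC_{ij}\Big(\frac{1+u_{i\ell}}{q_{ij}}-1\Big).\end{aligned}\tag{4}$$

The first term in each line is the shrinkage due to smoothing. We call $F$ and $G$ the *fields*. The collapsed point is $X=0$, and the derivative of $\Phi$ there is the map $J:\mathcal L\to\mathcal L$ given by

$$J(a,b)=\big((I-\lambda D^{-1})a+D^{-1}C\bar b,\ \ (I-\lambda E^{-1})b+E^{-1}C^\top\bar a\big).$$

We equip $\mathcal L$ with the inner product whose norm is

$$\|X\|_*^2=\frac1\Delta\sum_\ell\big(a_\ell^\top Da_\ell+\bar b_\ell^\top E\bar b_\ell\big).$$

Here $\bar b_\ell^\top E\bar b_\ell=b_\ell^\top Eb_\ell-N\zeta_\ell^2$, and $N\zeta_\ell^2$ is at most both $a_\ell^\top Da_\ell$ and $b_\ell^\top Eb_\ell$. Hence, for $\kappa$-balanced counts,

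$$\|X\|_F^2/(2\kappa)\le\|X\|_*^2\le\|X\|_F^2.\tag{5}$$

**Lemma 6** (Linearization). *The map $J$ is self-adjoint and positive semidefinite. If $s(C)\le(1-\epsilon)\lambda$, its norm is at most $1-\epsilon\tau$. If $s(C)>\lambda$, it has an eigenvalue above one. If the graph of non-zero counts is connected, it is invertible.*

*Proof.* Let $(a',b')=JX$. Then $D_ia'_{i\ell}=\sum_jC_{ij}(a_{i\ell}+\bar b_{j\ell})$ and $E_jb'_{j\ell}=\sum_iC_{ij}(a_{i\ell}+\bar b_{j\ell})$. For a second state $X''=(a'',b'')$ we have $\mathbf 1^\top E\bar b''_\ell=0$, and so

$$\Delta\,(X'',JX)_*=\sum_{ij\ell}C_{ij}(a_{i\ell}+\bar b_{j\ell})(a''_{i\ell}+\bar b''_{j\ell}).$$

This form is symmetric and non-negative. If it vanishes at $X''=X$ and the graph is connected, then each $\bar b_\ell=-a_\ell$ is a constant vector. Orthogonality to $h$ then gives $X=0$.

Next,

$$\Delta\,(X,X-JX)_*=\sum_\ell\big(\lambda\|a_\ell\|^2+\lambda\|\bar b_\ell\|^2-2a_\ell^\top C\bar b_\ell\big).$$

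If $s(C)\le(1-\epsilon)\lambda$, this is at least $\epsilon\lambda\|X\|_*^2$. If $s(C)>\lambda$, choose unit vectors $x$ and $y\perp h$ with $x^\top Cy>\lambda$, and a non-zero $w\in\mathbb R^m$ with $\langle w\rangle=0$. The expression is negative at the state with $a=xw^\top$ and $\bar b=yw^\top$. ∎

*Proof of Theorem 2(b).* The map $\Phi$ is rational and sends the open set $\{X\in\mathcal L:a,b>-1\}$ into itself. By Lemma 6, its Jacobian determinant is non-zero at $0$, and hence almost everywhere. Preimages of null sets under $\Phi$ are therefore null.

The center-stable manifold theorem [19, Theorem III.7] states that the orbits staying near a fixed point of a local diffeomorphism lie on a smooth disc. Its dimension is the number of eigenvalues of modulus at most one. By Lemma 6, this disc is null. Every orbit converging to $0$ eventually enters it, so the states with such orbits form a null set.

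Lastly, the first step $(W^0,H^0)\mapsto X^1$ is rational. Its derivative at the collapsed point is onto, because $J$ is, and so it is onto almost everywhere. Since $(W^0,H^0)$ has a density, so does $X^1$. ∎

## 6 Analysis

We now prove Theorem 2(a). In this section, constants in $O(\cdot)$ depend only on $\kappa$.

A typical state does not align with any single row or column of $C$, so its fields are weak and the shrinkage prevails. The difficulty is to show that the state remains typical at all times. We will confine a copy of the run to a convex set of typical states, show that the copy is Lipschitz in the start, and conclude that the confinement never acts.

The spectral assumption enters through Lemma 6 and through the bound

$$\|\bar C\|=O(\lambda),\qquad\text{where }\bar C=C-Ngh^\top.\tag{6}$$

To see (6), write a unit vector $x$ as $y+(h^\top x)\mathbf 1$, with $y\perp h$. Then $\bar Cx=Cy-\lambda(h^\top x)\mathbf 1$, and $|h^\top x|\le\sqrt{\kappa/k}$. Note that $C$ and $\bar C$ agree on vectors orthogonal to $h$, and their transposes agree on vectors orthogonal to $g$.

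Call $p$ a *weight vector* if it is $g$, $h$, or a row or column of $C/\Delta$. There are at most $2k+2$ of these. Each is non-negative and satisfies

$$\sum_ip_i\le1,\qquad\max_ip_i\le\mu:=\kappa\tau^2/\Gamma.$$

Let $\theta=\delta\tau$, where $\delta\le1/20$ will be chosen in terms of $\kappa$ and $\epsilon$. Thus $\theta\Delta=\delta\lambda$. By taking $K$ large, we may assume that $m\theta\ge2$.

**Definition 7** (Typical States). *For $\delta\le\rho\le2$, let $\mathcal T_\rho$ consist of the $(a,b)\in\mathcal L$ such that, for $c\in\{a,b\}$, all weight vectors $p$, and all indices:*

- *(I) $|c_{i\ell}|\le\rho$ and $\langle c_i^2\rangle\le\frac12$;*
- *(II) $|p^\top c_\ell|\le\theta$;*
- *(III) $\sum_ip_i\langle c_iw\rangle^2\le\theta\langle w^2\rangle$ for all $w\in\mathbb R^m$; equivalently, $\|\operatorname{diag}(\sqrt p)\,c\|^2\le\theta m$.*

*A state is* decorrelated *if, for the same $c$ and $p$:*

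- *(IV) $|\sum_ip_ic_{i\ell}c_{i\ell'}|\le\theta$ for all $\ell\ne\ell'$.*

The set $\mathcal T_\rho$ is closed and convex, contains $0$, and is invariant under permutations of the latent classes. Condition (IV) is not convex, so we keep it separate.

On $\mathcal T_\rho$, condition (II) gives $|\zeta_\ell|\le\theta$. Hence $\bar a,\bar b,u,v$ have entries $O(\rho)$, and they satisfy (II) and (III) with $O(\theta)$ in place of $\theta$. The same holds for (IV) at decorrelated states. By Cauchy–Schwarz and (III),

$$|e_{ij}|\le\frac{(2^{-1/2}+\theta)^2}{1-\theta}\le\frac23,\qquad\sum_jp_je_{ij}^2=O(\theta),\qquad\sum_ip_ie_{ij}^2=O(\theta).\tag{7}$$

In particular, the fields are smooth on $\mathcal T_\rho$.

**Lemma 8** (Weak Fields). *There is a constant $K_1\ge1$, depending only on $\kappa$, such that all entries of $F$ and $G$ are at most $K_1\delta\lambda$ in absolute value at decorrelated states of $\mathcal T_\rho$. On all of $\mathcal T_\rho$, the maps $F-C\bar b$ and $G-C^\top\bar a$ are $O(\rho\lambda)$-Lipschitz in Frobenius norm.*

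*Proof.* Equations (4), (6), and (7) are symmetric in rows and columns, so it suffices to treat $F$. Since $1/q=1-e+e^2/q$,

$$F_{i\ell}=(Cv)_{i\ell}-\langle\bar a_i(Cv)_i\rangle-\frac1m\sum_{\ell'}\bar a_{i\ell'}\sum_jC_{ij}v_{j\ell}v_{j\ell'}+O\Big(\sum_jC_{ij}e_{ij}^2\Big).$$

The first two terms are $O(\theta\Delta)$ by (II), and so is the last by (7). The third is $O(\theta\Delta+\Delta/m)$ by (IV), where $\Delta/m$ accounts for $\ell'=\ell$. This proves the first claim.

For the second, call $(\sum_i\langle M_i^2\rangle)^{1/2}=\|M\|_F/\sqrt m$ the *size* of a matrix $M$ with $m$ columns. Let a dot denote the derivative along a direction in $\mathcal L$ of size one. By convexity, it suffices to show that $\dot F-C\dot{\bar b}$ has size $O(\rho\lambda)$.

We have $k\langle\dot\zeta^2\rangle\le\kappa$, so $\dot{\bar a}$ and $\dot{\bar b}$ have size $O(1)$. The matrix $\dot v=\dot{\bar b}/z-\bar b\,\dot\zeta/z^2$ differs from $\dot{\bar b}$ by size $O(\rho)$. Both have columns orthogonal to $h$. By (6), $C\dot v$ then has size $O(\lambda)$, and $C\dot v-C\dot{\bar b}$ has size $O(\rho\lambda)$. Now

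$$\dot F_{i\ell}-(C\dot v)_{i\ell}=\sum_jC_{ij}\Big(\frac1{q_{ij}}-1\Big)\dot v_{j\ell}-\sum_jC_{ij}\frac{1+v_{j\ell}}{q_{ij}^2}\,\dot e_{ij}.\tag{8}$$

*The first sum in (8).* The matrix acting on $\dot v$ is

$$-\bar C\circ e-N(gh^\top)\circ e+C\circ(e^2/q).$$

We bound the three spectral norms.

- The matrix $\bar C\circ e=\frac1m\sum_\ell\operatorname{diag}(\bar a_\ell)\,\bar C\operatorname{diag}(v_\ell)$ has norm $O(\rho^2\lambda)$.
- The matrix $N(gh^\top)\circ e=\frac Nm\operatorname{diag}(g)\,\bar a\,v^\top\operatorname{diag}(h)$ has norm $O(\theta\Delta)$, by (III) and $Ng_i,Nh_j\le\Delta$.
- The matrix $C\circ(e^2/q)$ is non-negative, with row and column sums $O(\theta\Delta)$ by (7). Its norm is therefore $O(\theta\Delta)$.

*The second sum in (8).* We have $\dot e_{ij}=\langle\dot{\bar a}_iv_j\rangle+\langle\bar a_i\dot v_j\rangle$. Applying (III) to the rows of $C$ for the first term, and to its columns for the second, gives

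$$\sum_{ij}C_{ij}\dot e_{ij}^2=O(\theta\Delta).\tag{9}$$

Split $(1+v)/q^2$ as $1+(q^{-2}-1)+v/q^2$.

- The first piece gives $\sum_jC_{ij}\dot e_{ij}=\langle\dot{\bar a}_i(Cv)_i\rangle+\langle\bar a_i(C\dot v)_i\rangle$. By (II) and the bound on $C\dot v$, this has size $O(\theta\Delta+\rho\lambda)$.
- For the second, $|q^{-2}-1|=O(|e|)$. Cauchy–Schwarz with (7) and (9) gives size $O(\theta\Delta)$.
- The third has rows $M_i=\sum_jC_{ij}q_{ij}^{-2}\dot e_{ij}v_j$. Then $\langle M_i^2\rangle=\sum_jC_{ij}q_{ij}^{-2}\dot e_{ij}\langle v_jM_i\rangle$. Cauchy–Schwarz and (III) yield $\langle M_i^2\rangle=O(\theta\Delta)\sum_jC_{ij}\dot e_{ij}^2$. By (9), the size is $O(\theta\Delta)$.

All of these bounds are $O(\rho\lambda)$, since $\theta\Delta=\delta\lambda\le\rho\lambda$ and $\rho\le2$. ∎

We next treat the first iteration. Let $\xi_{i\ell}$ and $\xi'_{j\ell}$ be the unnormalized entries of $W^0$ and $H^0$, and call them the *seed*. Rescaling them to have mean one does not change the start. They then lie in $[0,2]$ and have variance at most $1/3$. Call a map *equivariant* if it commutes with permutations of the latent classes.

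**Lemma 9** (First Step). *There is an equivariant, $O(1)$-Lipschitz function $Y^1$ of the seed, with values in $\mathcal L$, such that outside an event of probability $O(k^2+km)e^{-\Omega(\Gamma)}$, we have $X^1=Y^1$ and this state satisfies (I) with $\rho=3/2$.*

*Proof.* In the first iteration,

$$m\omega_{ij\ell}=\frac{\xi_{i\ell}\xi'_{j\ell}}{z^0_\ell q^0_{ij}},\qquad z^0_\ell=\frac1k\sum_j\xi'_{j\ell},\qquad q^0_{ij}=\langle\xi_i\xi'_j/z^0\rangle.$$

Define $Y^1$ by clipping first $z^0$ and then $q^0$ to $[0.99,1.01]$, forming $(a,b)$ from the resulting $\omega$, and projecting orthogonally onto $\mathcal L$. This is equivariant.

Consider a perturbation of the seed of norm one. The derivative of the modified $m\omega_{ij\ell}$ is $O(|\dot\xi_{i\ell}|+|\dot\xi'_{j\ell}|+|\dot z^0_\ell|+|\dot q^0_{ij}|)$. Also $k\|\dot z^0\|^2\le1$ and $m(\dot q^0_{ij})^2=O(\|\dot\xi_i\|^2+\|\dot\xi'_j\|^2+\|\dot z^0\|^2)$. Hence $\sum_{ij\ell}C_{ij}(m\dot\omega_{ij\ell})^2=O(\Delta)$. The Lipschitz bound follows from $\dot a_{i\ell}^2\le D_i^{-1}\sum_jC_{ij}(m\dot\omega_{ij\ell})^2$ and its analog for $b$.

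Now consider the quantities

$$z^0_\ell,\qquad\langle\xi_i\xi'_j\rangle,\qquad\langle(\xi_i-1)^2\rangle,\qquad D_i^{-1}\sum_jC_{ij}\xi'_{j\ell},$$

and their analogs with rows and columns exchanged. The numbers $k$, $m$, and $\lambda/C_{\max}$ are all at least $\Gamma$. So by Hoeffding's inequality, all these quantities are within $0.004$ of their means, outside an event of the stated probability.

In that case no clipping occurs, and $|1/(z^0_\ell q^0_{ij})-1|\le0.02$. It follows that $a_{i\ell}$ is within $0.1$ of $(1-\lambda/D_i)(\xi_{i\ell}-1)$. Thus $|a_{i\ell}|\le1.1$ and $\langle a_i^2\rangle\le0.7^2$, and likewise for $b$. ∎

*Proof of Theorem 2(a).* We proceed in four steps.

*Step 1: a Lipschitz version of the iteration.* Write $\Phi=J+\Psi$. By (4), the first component of $\Psi$ is $D^{-1}(F-C\bar b+a\circ F)$. In the product $a\circ F$ only, clip the entries of $F$ to $[-K_1\delta\lambda,K_1\delta\lambda]$, and treat the second component in the same way. Project the result orthogonally onto $\mathcal L$, and call this map $\tilde\Psi$.

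By Lemma 8 and (6), $F$ is $O(\lambda)$-Lipschitz on $\mathcal T_\rho$, so the clipped product is $O(\rho\lambda)$-Lipschitz there. Hence $\tilde\Psi$ is $O(\rho\tau)$-Lipschitz. By Lemma 6 and (5), the map $\tilde\Phi=J+\tilde\Psi$ has Lipschitz constant at most

$$1-\epsilon\tau+K_2\rho\tau\tag{10}$$

on $\mathcal T_\rho$ in the norm $\|\cdot\|_*$, where $K_2$ depends only on $\kappa$. This map is equivariant and fixes $0$. It agrees with $\Phi$ at every decorrelated state of the run that lies in $\mathcal T_\rho$.

Choose $\delta$ so that $\rho_\infty:=3K_1\delta\le\min\{\frac12,\frac\epsilon{2K_2}\}$, and so that the sums in (7) are at most $\epsilon$. Put

$$\rho_t=\rho_\infty+\tfrac32(1-\tau)^{t-1}.$$

*Step 2: the confined run.* Starting from $Y^1$, let $Z^t$ be the point of $\mathcal T_{\rho_t}$ nearest to $Y^t$ in $\|\cdot\|_*$, and let $Y^{t+1}=\tilde\Phi(Z^t)$. Projection onto a closed convex set is 1-Lipschitz. The product of the factors (10) over the first $t-1$ steps is at most

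$$e^{3K_2/2}\,e^{-\epsilon\tau(t-1)/2}.\tag{11}$$

Hence $Y^t$ and $Z^t$ are $L_t$-Lipschitz functions of the seed in Frobenius norm, where $L_t=Le^{-\epsilon\tau(t-1)/2}$ and $L=O(1)$.

They are also equivariant, so their columns are exchangeable. Since their rows sum to zero, every entry of $Y^t$ has mean zero. For the same reason, a component $c$ of $Z^t$ satisfies, for $\ell\ne\ell'$,

$$\big|\mathbb E[c_{i\ell}c_{i\ell'}]\big|=\frac{\mathbb E\langle c_i^2\rangle}{m-1}\le\frac1m\le\frac\theta2.\tag{12}$$

*Step 3: concentration.* The seed is a 1-Lipschitz image of a standard Gaussian vector. So an $L'$-Lipschitz function of it has variance at most $L'^2$, and exceeds its mean by $x$ with probability at most $e^{-x^2/(2L'^2)}$ [20]. Put

$$\Lambda_t=\frac{\theta^2}{\mu L_t^2}=\frac{\delta^2\Gamma}{\kappa L^2}\,e^{\epsilon\tau(t-1)}.$$

We check (II) and (III) for $Y^t$, and (IV) for $Z^t$.

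- The variable $p^\top c_\ell$ has mean zero and is $L_t\sqrt\mu$-Lipschitz. Each inequality in (II) therefore fails with probability at most $2e^{-\Lambda_t/2}$.
- For a unit vector $w$, the variable $\|\operatorname{diag}(\sqrt p)\,cw\|$ is $L_t\sqrt\mu$-Lipschitz. Its second moment is $\sum_ip_i\operatorname{Var}((cw)_i)\le L_t^2$. Take $K$ large enough that $\theta m\ge16L^2$. The variable then exceeds $\frac12\sqrt{\theta m}$ with probability at most $e^{-m\Lambda_t/32}$. A $\frac12$-net of at most $5^m$ unit vectors shows that (III) fails for this $p$ and $c$ with probability at most $\min\{1,(5e^{-\Lambda_t/32})^m\}\le5e^{-\Lambda_t/32}$.
- The entries of $Z^t$ are bounded by 2, so $\sum_ip_ic_{i\ell}c_{i\ell'}$ is $L_t\sqrt{8\mu}$-Lipschitz. By (12), each inequality in (IV) fails with probability at most $2e^{-\Lambda_t/64}$.

For large $K$ we have $\Lambda_1\ge64$, and so $\Lambda_t/64\ge\Lambda_1/64+\epsilon\tau(t-1)$. Summing over all conditions and all $t\ge1$ gives failure probability at most

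$$O\Big(\frac{km^2}{\epsilon\tau}\Big)\,e^{-\Lambda_1/64}.$$

Recall that $1/\tau\le m$ and $\Gamma\ge K\log(km)$. For large $K$, this bound and that of Lemma 9 sum to at most $e^{-\Gamma/K}$.

*Step 4: the confinement never acts.* Suppose that none of these failures occurs. We show by induction that $X^t=Y^t$ and that this state satisfies (I) with $\rho=\rho_t$. Lemma 9 gives the case $t=1$.

Given the claim at time $t$, conditions (II) and (III) put $Y^t$ in $\mathcal T_{\rho_t}$. So $Z^t=Y^t=X^t$, and this state is decorrelated. Thus $Y^{t+1}=\Phi(X^t)=X^{t+1}$. Let $\tau_i=\lambda/D_i\in[\tau,1]$. By (4), Lemma 8, and $|1+a_{i\ell}|\le3$,

$$|a^{t+1}_{i\ell}|\le(1-\tau_i)|a^t_{i\ell}|+\tau_i\rho_\infty.$$

The right side is at most $\rho_{t+1}$. Its root mean square over $\ell$ is at most $2^{-1/2}$. The same argument applies to $b$, which completes the induction.

Since $\tilde\Phi(0)=0$, the bound (11) now shows that $X^t\to0$ geometrically. Finally, (7) gives $\sum_j(Q^t_{ij}-h_j)^2/h_j=\sum_jh_je_{ij}^2\le\epsilon$ at every $t\ge1$. ∎

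## 7 Sample Complexity

A smaller rank lowers the threshold $m\beta$, so one might hope to avoid collapse that way. But a much smaller rank cannot represent the model.

**Lemma 10** (Underfitting). *Under (3), every $Q\in\mathcal P_m$ with $m\le r/432$ has $R(Q)\ge9\cdot10^{-5}$.*

*Proof.* Write the joint law $Q/k$ as a mixture $\sum_\ell w_\ell\phi_\ell\psi_\ell^\top$ of at most $m$ product distributions. Let $V$ be its entrywise $\ell_1$-distance from $P/k$. Let $\mathcal B$ be the set of cells where $Q/k>3/k^2$. Since $P/k\le1.5/k^2$, this set has mass at most $V$ under $Q/k$. If $\eta_\ell$ is its mass under $\phi_\ell\psi_\ell^\top$, then $\sum_\ell w_\ell\eta_\ell\le V$.

Suppose that $\eta_\ell<1$. Let $\alpha$ be the largest number such that the entries of $\phi_\ell$ that are at least $\alpha$ sum to more than $\sqrt{\eta_\ell}$. Define $\alpha'$ likewise for $\psi_\ell$. These entries span a rectangle of mass greater than $\eta_\ell$, which must contain a cell outside $\mathcal B$. Hence $w_\ell\alpha\alpha'\le3/k^2$.

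Deleting the entries strictly above $\alpha$ and $\alpha'$ removes mass at most $\sqrt{\eta_\ell}$ from each vector. It leaves Euclidean norms at most $\sqrt\alpha$ and $\sqrt{\alpha'}$. As $\|\tilde S\|=\sigma k$, we get

$$\phi_\ell^\top\tilde S\psi_\ell\le2\sqrt{\eta_\ell}+\sigma\sqrt{3/w_\ell}.$$

This also holds when $\eta_\ell=1$. The mean of $\tilde S$ under $P/k$ is $\frac12$, so averaging over $\ell$ gives

$$\tfrac12-V\le2\sqrt V+\sigma\sqrt{3m}\le2\sqrt V+\tfrac14.$$

Thus $V\ge0.0139$, and Pinsker's inequality $R(Q)\ge V^2/2$ finishes the proof. ∎

*Proof of Theorem 3.* Let $d=n/k$. The matrix $C-\mathbb EC$ is a sum of independent centered matrices of norm at most 2, with variance parameter at most $d$. The matrix Bernstein inequality [21] gives

$$\Pr\{\|C-\mathbb EC\|>x\}\le2k\exp\Big(-\frac{x^2}{2d+4x/3}\Big).\tag{13}$$

We combine this with the scalar Bernstein inequality. For some $\nu=O(\sqrt{d\log k}+\log k)$, the following hold with probability tending to one: $\|C-\mathbb EC\|\le\nu$, all row and column sums of $C$ are within $\nu$ of $d$, and $C_{\max}=O(d/k+\log k)$. We work on this event, which does not depend on $m$.

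We have $\mathbb EC=\frac dk(\mathbf 1\mathbf 1^\top+\frac12\tilde S)$. Since $\tilde S$ has zero row and column sums, the two largest singular values of $\mathbb EC$ are $d$ and $\sigma d/2$. Now $s(C)$ is at least the second singular value of $C$. In the other direction, a unit vector $v\perp h$ satisfies $|\mathbf 1^\top v|\le\|\mathbf 1-kh\|\le\sqrt k\,\nu/(d+\lambda)$. Therefore

$$\frac{\sigma d}2-\nu\le s(C)\le\frac{\sigma d}2+2\nu,\qquad\text{where}\quad\frac{\sigma d}2=\beta r\,\frac n{n_\star}.\tag{14}$$

*Below the threshold.* Let $n\le n_\star$ and $r/432\le m\le k$. Then $d=O(r^{3/2})$, so $\nu=o(\lambda)$ and $C$ is 2-balanced. Also $\tau=\Omega(r^{-1/2})$. Hence $m\tau\to\infty$, and

$$\Gamma=\Omega\Big(\min\Big\{\frac kr,\frac{\sqrt r}{\log k}\Big\}\Big)=\Omega(\log^{3/2}k).$$

By (14), the ratio $s(C)/\lambda$ is at most $1-\epsilon+o(1)$ in the first case of (a), and at most $0.432+o(1)$ in (b). We apply Theorem 2(a) with $\min\{\epsilon/2,0.01\}$ in place of $\epsilon$. Its failure probability is $e^{-\Omega(\log^{3/2}k)}$, which allows a union bound over polynomially many runs.

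In all these runs, $\|Q^t_i-h\|_1\le0.1$ for every $i$ and $t\ge1$. The $\ell_1$-distance from the uniform distribution is $o(1)$ for $h$, and $\frac12$ for $P_i$. So $\|P_i-Q^t_i\|_1\ge0.39$, and $R(Q^t)\ge1/14$ by Pinsker's inequality. Lemma 10 covers the remaining ranks in (b).

*Above the threshold.* Let $n\ge(1+\epsilon)n_\star$ and $m=r$. Then $\nu=o(\sigma d)$, so (14) gives $\lambda<s(C)<d/2$. All row and column sums are at least $d/2$, so every connected component of the graph of counts contributes a singular value of at least $d/2$. There is therefore only one component, and Theorem 2(b) applies. ∎

*Proof of Proposition 4.* We use the affinity argument of Barron and Cover [22]. Write $P=AB$, with $A$ and $B$ stochastic. Compare the minimizer with the factors $(nA+1/m)/(n+1)$ and $(nB+1/k)/(n+1)$. Since the penalty is non-negative,

$$nR_n(\hat Q)\le2+2km\log(k(n+1)).$$

Round the entries of the minimizing factors up to multiples of $1/M$, where $M=3kn^2$. Their product $\bar Q\ge\hat Q$ has row sums at most $1+n^{-2}$, and takes one of at most $M^{2km}$ values.

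Let $\mathcal A(Q)=\sum_{ij}\pi_i\sqrt{P_{ij}Q_{ij}}$. For each fixed positive matrix $Q$, the variable $e^{-nR_n(Q)/2}\mathcal A(Q)^{-n}$ has mean one. Summing over the possible values of $\bar Q$ and applying Jensen's inequality gives

$$\mathbb E[-\log\mathcal A(\bar Q)]\le\frac{2km\log M}n+\frac12\mathbb E[R_n(\hat Q)].$$

Also $\mathcal A(\bar Q)\le\mathcal A(\hat Q)+1/n$. Hence $\mathbb E[1-\mathcal A(\hat Q)]=O(km\log(2nk)/n)$.

The minimizer is a fixed point of (1), so $\hat Q\ge\beta/(n+k\beta)$ entrywise. We finish by applying to each row the inequality [23, Lemma 5]

$$\mathrm{KL}(p\|q)\le\Big(2+\log\max_j\frac{p_j}{q_j}\Big)\sum_j(\sqrt{p_j}-\sqrt{q_j})^2.\qquad∎$$

*Proof of Proposition 5.* The matrix $(\mathbb EC)(I-hh^\top/\|h\|^2)$ has the form $\mathbb EC-wh^\top$. It has rank at most $r$ and norm at most $\lambda+\|C-\mathbb EC\|$. Its entrywise $\ell_1$-norm is therefore at most $k\sqrt r\,(\lambda+\|C-\mathbb EC\|)$. Summing its rows gives the same bound on $\|n\pi-w\|_1$. The triangle inequality then bounds the entrywise $\ell_1$-norm of $\mathbb EC-n\pi h^\top$ as claimed. The last assertion follows from (13), with variance parameter $O(n/k)$. ∎

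## 8 Conclusion

Half a pseudo-count per parameter costs the global minimizer at most logarithmic factors, but it costs the randomly initialized algorithm a factor of $\sqrt m$ in sample size. The pseudo-counts of all $m$ latent classes act together as a threshold on the singular values of the counts. This suggests a check that can be made before any iteration: compute $s(C)$, and choose $\beta<s(C)/m$.

We prove that collapse ends at the threshold, but not that the algorithm has small risk beyond it, either with $\beta=\frac12$ or with $\beta=1/\sqrt m$. Our lower bound concerns random starts. It does not cover data-driven initialization or the absolute-discounting variant of [1]. Lastly, Lemma 6 holds for arbitrary counts, while the global analysis needs balanced margins. With power-law margins, it would be interesting to know how many of the latent classes merge when the others do not.
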